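\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vt}{\boldsymbol{t}}
\DeclareMathOperator{\imm}{imm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\LARGE\textbf{Fitting a closed manifold by flows without gimbal lock}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decoder of Hanson and Raginsky sends a tuple of times to the point reached from a base point by following $m$ vector fields in turn. This paper determines, for every closed connected $k$-manifold, the least $m$ for which the fields can be chosen so that, from every base point, the decoder maps the cube of times onto the manifold and has no critical points. The answer is $k$ for parallelizable manifolds. For all others it is the least dimension of a Euclidean space in which the manifold immerses, apart from an explicit correction in codimension one. In particular, three nonlinear flows parametrize the rotation group without gimbal lock, and the worst case in dimension $k\ge3$ is exactly $2k-\alpha(k)$, where $\alpha(k)$ is the number of ones in the binary expansion of $k$. Removing the bound on the times costs at most one more flow.
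\end{abstract}

\section{Introduction}

The problem of \textit{global parametrization} asks for a single smooth map from a simple latent space onto a given manifold $M$, to be used in place of an atlas. Hanson and Raginsky \cite{HR}, guided by Sussmann's orbit theorem \cite{Sus}, proposed to learn a map of the form
\begin{equation}\label{eq:decoder}
g_{\vf,\xi}(\vt)=e^{t_mf_m}\circ\dots\circ e^{t_1f_1}\xi,
\end{equation}
where $e^{tf}$ is the flow of a vector field $f$, the base point $\xi$ is drawn from the support of the data, and the times range over a cube. They bounded the excess risk of the learned model and left its expressiveness for future work. They also cautioned that \eqref{eq:decoder} can be relied on to be an immersion only for small times. Euler angles illustrate the difficulty: three rotations reach all of $SO(3)$, but the differential loses rank along the way. This is \textit{gimbal lock}.

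Earlier work gives little reason to expect that surjectivity and full rank can be had together. Gottlieb showed that every smooth map from a torus to $SO(3)$ has critical points, so no number of rotations about fixed axes avoids the lock \cite{Got,Pav}. Global product-of-exponentials coordinates are known for special Lie algebras, notably solvable ones \cite{WN}, and the commuting-flow model of \cite{Vig} assumes a global chart. The exponential maps used in manifold optimization can create spurious critical points, which has prompted methods that repeatedly reset the base point \cite{Lez}. Results on controllability by finitely many flows \cite{Low,LS,AC} address surjectivity, and the proof of the orbit theorem gives full rank at \textit{some} value of the times, but neither excludes critical points elsewhere. Topological constraints on autoencoders with unrestricted decoders are studied in \cite{KS}.

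In this work, we show that on every closed connected manifold there are vector fields for which \eqref{eq:decoder} is a surjective submersion \textit{from every base point}, and we find the exact number of fields required. This number is governed by the immersion dimension of $M$. The construction has three ingredients:
\begin{enumerate}
\item Choose fields that span every tangent space, with enough of them constant in one coordinate box.
\item Arrange that every orbit of the first field, and every orbit of the last, visits the box.
\item Slow down the other fields outside the box.
\end{enumerate}
The topology of $M$ enters in reconciling the first two requirements. For unbounded times, slowing down has no effect, and we instead confine the orbits between nested walls.

Section~\ref{sec:model} formulates the problem. The results and several examples appear in Section~\ref{sec:main}, the proofs occupy Sections~\ref{sec:bounded} and~\ref{sec:unbounded}, and Section~\ref{sec:conc} discusses what remains open.

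\section{Model description and problem statement}\label{sec:model}

Throughout, $M$ is a closed connected manifold of dimension $k\ge1$, and all functions and vector fields are smooth. When $M\subset\R^d$, fields on $M$ extend to compactly supported fields on $\R^d$, so our decoders belong to the model of \cite{HR}.

\subsection{Lock-free decoders}

The set of allowed times $I$ will be either $\R$ or a compact interval $[T_0,T_1]$ that contains $0$ and has positive length.

\begin{definition}
A tuple $\vf=(f_1,\dots,f_m)$ of vector fields on $M$ is \textit{lock-free on $I$} if, for every $\xi\in M$,
\begin{itemize}
\item[(a)] $g_{\vf,\xi}(I^m)=M$;
\item[(b)] $g_{\vf,\xi}$ has rank $k$ at every point of $I^m$.
\end{itemize}
We denote the least possible $m$ by $m_I(M)$.
\end{definition}

Condition (a) says that every data point has a code, whichever base point is used. Condition (b) has three consequences in the interior of the cube, all immediate from the local normal form of a submersion. Every code lies on a smooth local encoder that reconstructs exactly. Every smooth compactly supported latent density generates a smooth density on $M$. Finally, for any loss $\ell:M\to\R$, the critical points and local minima of $\ell\circ g_{\vf,\xi}$ are precisely the preimages of those of $\ell$ (cf.\ \cite{LKB}).

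The last property also forces (b), even if one considers only reconstruction losses. Suppose that $M\subset\R^d$ and that the rank drops at $\vt$. Take a nonzero tangent vector $w$ orthogonal to the image of the differential, and put $x=g_{\vf,\xi}(\vt)+w$. Then $\vt$ is critical for $|x-g_{\vf,\xi}(\cdot)|^2$, although its image is not critical for $|x-\cdot|^2$ on $M$.

\subsection{The immersion dimension}

Let $\imm(M)$ be the least $n$ such that $M$ immerses in $\R^n$. Since $M$ is closed, $\imm(M)\ge k+1$. We write $\chi(M)$ for the Euler characteristic and $\alpha(k)$ for the number of ones in the binary expansion of $k$. Besides standard differential topology \cite{HirBook,MS}, we use two classical results:
\begin{itemize}
\item (Hirsch \cite{Hir}) If $n>k$ and $TM$ is isomorphic to a subbundle of $M\times\R^n$, then $M$ immerses in $\R^n$.
\item (Cohen \cite{Coh}) If $k\ge2$, then $\imm(M)\le2k-\alpha(k)$.
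\end{itemize}

\section{Main results and examples}\label{sec:main}

\begin{theorem}\label{thm:bounded}
For compact $I$, we have $m_I(M)=m_*(M)$, where
\begin{enumerate}
\item $m_*(M)=k$ if $M$ is parallelizable;
\item $m_*(M)=k+1$ if $M$ is nonorientable, $\chi(M)=0$, and $\imm(M)=k+1$;
\item $m_*(M)=\max\{\imm(M),k+2\}$ in all other cases.
\end{enumerate}
The minimum is attained by a tuple that remains lock-free on $I$ under all sufficiently $C^1$-small perturbations.
\end{theorem}

By the last assertion, the fields may be drawn from any $C^1$-dense class. Tangential projections of polynomials or of sigmoidal neural nets are examples.

\begin{theorem}\label{thm:unbounded}
For unrestricted times,
\[
m_*(M)\le m_\R(M)\le m_*(M)+1.
\]
Moreover, $m_\R(M)=m_*(M)$ if either $2m_*(M)>3k$ or $m_*(M)>\imm(M)$.
\end{theorem}

\begin{corollary}
For $k\ge3$, the maximum of $m_*(M)$ over closed connected $k$-manifolds is $2k-\alpha(k)$. For $k\ge4$, this is also the maximum of $m_\R(M)$.
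\end{corollary}
\begin{proof}
Put $n=2k-\alpha(k)$. The product of the spaces $\R P^{2^i}$, taken over the powers of two in the binary expansion of $k$, has a nonzero normal Stiefel--Whitney class in degree $k-\alpha(k)>0$. Hence it has $m_*\ge n$. For $k\ge4$ we have $n\ge k+2$ and $2n>3k$, and both upper bounds follow from Cohen's theorem and Theorems~\ref{thm:bounded} and~\ref{thm:unbounded}. For $k=3$, orientable manifolds are parallelizable, and nonorientable ones fall under case~2.
\end{proof}

\begin{example}
Compact connected Lie groups and orientable $3$-manifolds are parallelizable. For them, the decoder can be made a surjective local diffeomorphism on the entire cube, from every base point. On $SO(3)$, there are three polynomial feedback laws $\dot X=X\omega_j(X)$, with $\omega_j$ skew-symmetric, that steer any attitude to any other when applied in a fixed order for times in $[0,1]$, and that never lock in this range. Four smooth feedback laws suffice when all real times are allowed.
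\end{example}

\begin{example}
The torus requires two flows, the Klein bottle three, and every other closed surface four. The sphere $S^k$ requires $k$ flows for $k=1,3,7$. For all other $k$, $m_*(S^k)=m_\R(S^k)=k+2$.
\end{example}

\begin{example}
For $k=2^r\ge4$, we have $m_*(\R P^k)=m_\R(\R P^k)=2k-1$. Thus the latent dimension may have to be nearly twice the intrinsic one.
\end{example}

\section{Proof of Theorem~\ref{thm:bounded}}\label{sec:bounded}

A \textit{path} of a tuple $\vv=(v_1,\dots,v_m)$ consists of a point $x_0$ and times $t_1,\dots,t_m$. Its $j$th \textit{arc} runs along $v_j$ from $x_{j-1}$ to $x_j:=e^{t_jv_j}x_{j-1}$ and has \textit{duration} $|t_j|$. We call the indices $2\le j\le m-1$, and the corresponding arcs, times, and fields, \textit{inner}. Pulling the partial derivatives of $g_{\vv,x_0}$ back to $x_{m-1}$ by the last flow gives the \textit{columns}
\begin{align*}
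c_j&=(e^{t_{m-1}v_{m-1}}\circ\dots\circ e^{t_{j+1}v_{j+1}})_*v_j(x_j),\quad j<m,\\
c_m&=v_m(x_{m-1}).
\end{align*}
They depend only on $x_1$ and the inner times. The path is \textit{regular} if its columns span the tangent space, and \textit{singular} otherwise. Their span is built up one arc at a time by the operation
\begin{equation}\label{eq:step}
V\longmapsto(e^{t_jv_j})_*V+\R v_j(x_j).
\end{equation}
Lemmas~\ref{lem:time}--\ref{lem:nonor}, which are used below, are proved in Section~\ref{ssec:lemmas}.

\subsection{The lower bound}\label{ssec:lower}

Let $\vf$ be lock-free on $I$, where $I=\R$ is allowed. Taking $\vt=0$ shows that $f_1,\dots,f_m$ span every tangent space. Thus $m\ge k$, with equality only if $M$ is parallelizable. If $m>k$, the surjection $M\times\R^m\to TM$ splits, and Hirsch's theorem gives $m\ge\imm(M)$.

Suppose that $m=k+1$. If $f_1$ had a zero $\xi$ and $f_m$ had a zero $y$, any path from $\xi$ to $y$ would have $c_1=c_m=0$ and would be singular. So some $f_j$ has no zeros, and $\chi(M)=0$.

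If, in addition, $M$ is orientable, the kernel of $M\times\R^{k+1}\to TM$ has a unit section $\nu:M\to S^k$, and $TM\cong\nu^*TS^k$. Since $f_j$ has no zeros, $\nu$ omits the $j$th basis vector $e_j$. It is therefore null-homotopic, and $M$ is parallelizable. This proves $m\ge m_*(M)$ in every case.

\subsection{Hubs}

Let $k\ge2$ and $m\ge3$, and consider the subsets
\begin{gather*}
B=[0,6]^k,\qquad U^-=(0,1)^k,\\
U^+=(5,6)\times(2,3)^{k-1}
\end{gather*}
of $\Omega=(-1,7)^k$. We say that $\vv$ \textit{has a hub} if a chart identifies an open subset of $M$ with $\Omega$ in such a way that:
\begin{itemize}
\item[(H1)] $v_1,\dots,v_m$ span every tangent space of $M$;
\item[(H2)] the inner fields are constant on $\Omega$, and those of $v_1,\dots,v_m$ that are constant on $\Omega$ span $\R^k$;
\item[(H3)] each point of $U^-$ is joined to each point of $U^+$ by a path in $B$ whose times lie in $[0,6]$ and whose inner times are positive;
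\item[(H4)] every forward half-orbit of $v_1$ meets $U^-$, and every backward half-orbit of $v_m$ meets $U^+$.
\end{itemize}
Since $M$ is compact and $U^\pm$ are open, the hitting times in (H4) are bounded. By Gr\"onwall's inequality, (H4) then persists under $C^0$-small perturbations of $v_1$ and $v_m$.

Call a path \textit{anchored} if each inner arc has duration zero or lies in $B$. Consecutive arcs share an endpoint, so on an anchored path either all inner times vanish or all inner arcs lie in $B$.

\begin{lemma}\label{lem:anchor}
If $\vv$ has a hub, every anchored path is regular.
\end{lemma}
\begin{proof}
If all inner times vanish, then $c_j=v_j(x_1)$ for all $j$, and (H1) applies. Otherwise, the differentials of the inner flows are the identity in the chart. Then $c_j=v_j$ whenever $v_j$ is constant on $\Omega$, and (H2) applies.
\end{proof}

Fix an embedding $M\subset\R^d$, and let $B_n$ be the set of points of $M$ at distance less than $1/n$ from $B$.

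\begin{proposition}\label{prop:slow}
If some $m$-tuple has a hub, then for every compact $I$ there is an $m$-tuple that is lock-free on $I$ and remains so under $C^1$-small perturbations.
\end{proposition}
\begin{proof}
By (H3) and (H4), there is a $T$ such that any $\xi$ is joined to any $y$ by a $\vv$-path with times in $(0,T)$ and inner arcs in $B$. To make the outer times positive, apply (H4) to $e^{v_1}\xi$ and $e^{-v_m}y$.

Choose $\rho_n:M\to(0,1]$ equal to $1$ on $B$ and to $1/n$ outside $B_n$, and set
\[
\vf^n=(v_1,\rho_nv_2,\dots,\rho_nv_{m-1},v_m).
\]
The paths just described are also paths of $\vf^n$, with the same times. We claim that, for large $n$, every path of $\vf^n$ with times in $[-T,T]$ is regular.

If not, Lemma~\ref{lem:time} converts singular paths of $\vf^n$ into singular $\vv$-paths with times in $[-T,T]$. A subsequence converges to a singular $\vv$-path. By Lemma~\ref{lem:anchor}, the limit is not anchored, so one of its inner arcs has a compact subarc of duration $\tau>0$ that misses $B$. For large $n$, the approximating arcs have subarcs of duration $\tau/2$ that miss $B_n$. The slowed field needs time $n\tau/2$ to traverse such a subarc, and this eventually exceeds $T$. The claim follows.

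Fix a large $n$, let $T_*$ be an endpoint of $I$ of largest modulus, and put $\vf=(T/T_*)\vf^n$. Then (b) holds, and (a) holds with times in the interior of $I$.

On compact time intervals, flows depend continuously on their fields in the $C^1$ topology, so (b) is stable. The map $(\xi,\vt)\mapsto(\xi,g_{\vf,\xi}(\vt))$ is a submersion of $M\times\operatorname{int}I^m$ onto the compact manifold $M\times M$. Applying the inverse function theorem at finitely many points shows that every $C^1$-close map is also onto, so (a) is stable as well.
\end{proof}

\subsection{Construction of hubs}

For use in Section~\ref{sec:unbounded}, we introduce one more condition:
\begin{itemize}
\item[(H5)] at each point, the span of $v_1,\dots,v_{m-2}$ has codimension at most one, and so does the span $W\subseteq\R^k$ of those among them that are constant on $\Omega$.
\end{itemize}

\begin{proposition}\label{prop:grad}
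Let $k\ge2$ and $m\ge\max\{\imm(M),k+2\}$. Then some $m$-tuple has a hub. If $2m>3k$ or $m>\imm(M)$, it can be chosen to satisfy (H5).
\end{proposition}
\begin{proof}
The fields will be the gradients of the components of an immersion $h:M\to\R^m$. Define the \textit{corank} of a list of functions at a point as the dimension of the common kernel of their differentials. Under either additional hypothesis, we also require that
\begin{equation}\label{eq:corank}
(h_1,\dots,h_{m-2})\text{ has corank}\le1\text{ everywhere.}
\end{equation}
If $m>\imm(M)$, this holds when $(h_1,\dots,h_{m-1})$ is an immersion. If $2m>3k$, it holds for generic $h$, because the linear maps $\R^k\to\R^{m-2}$ of corank at least two have codimension $2(m-k)>k$. Both \eqref{eq:corank} and the immersion property are $C^1$-open.

After a small perturbation, $h_2,\dots,h_{k+1}$ are coordinates near some point. Adding constants and rescaling, we may assume that their range contains $\overline\Omega$. Modify $h_{k+2},\dots,h_{m-1}$ within this chart so that they vanish on $\Omega$. Both conditions survive, since in the chart $(h_2,\dots,h_{k+1})$ has corank zero and $(h_2,\dots,h_k)$ has corank one.

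We now move the critical points of $h_1$. Let $\Sigma$ be the set where $(h_2,\dots,h_m)$ has positive corank. If \eqref{eq:corank} is required, let $\Sigma'$ be the set where $(h_2,\dots,h_{m-2})$ has corank at least two; otherwise put $\Sigma'=\emptyset$. These closed sets miss $\overline\Omega$, and the coranks on them are exactly one and two. By Thom's transversality theorem, after a small perturbation supported away from $\overline\Omega$ they are submanifolds of codimensions
\[
m-k\ge2\quad\text{and}\quad2(m-k-1)\ge2.
\]
Hence $O=M\setminus(\Sigma\cup\Sigma')$ is connected.

Perturb $h_1$ to a Morse function. Its critical points lie in $O$, by the immersion property and, where required, \eqref{eq:corank}. Since $k\ge2$, a diffeomorphism $\Phi$ with compact support in $O$ carries them all into $U^-$. Replace $h_1$ by $h_1\circ\Phi^{-1}$. Both conditions still hold: on $O$ they hold for any $h_1$, and near $\Sigma\cup\Sigma'$ nothing has changed.

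Repeat this step for $h_m$, with $U^+$ in place of $U^-$, with $\Sigma$ defined by $(h_1,\dots,h_{m-1})$, and with $\Sigma'=\emptyset$. The small perturbations involved create no critical points of $h_1$ outside $U^-$.

Finally, choose a Riemannian metric that is Euclidean on $\Omega$, and put $v_j=\nabla h_j$. The immersion property gives (H1). On $\Omega$, the inner fields are $e_1,\dots,e_k,0,\dots,0$, which gives (H2). Every displacement from $U^-$ to $U^+$ has all coordinates in $(0,6)$, which gives (H3) with $t_1=t_m=0$. Every half-orbit of a gradient field on $M$ accumulates at a critical point, which gives (H4). Condition (H5) follows from \eqref{eq:corank} and the independence of $v_2,\dots,v_k$ on $\Omega$.
\end{proof}

For $m\le k+1$, the set $O$ may be disconnected or empty, and a different idea is needed. We make the last field almost equal to the first outside one flow box, so that it inherits (H4). Inside the flow box the two fields differ by shears that cancel, in the manner of Wilson's mirror construction \cite{Wil}.

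\begin{proposition}\label{prop:shear}
Let $k\ge3$. If $TM$ is spanned by $m$ vector fields, one of which has no zeros, then some $m$-tuple has a hub.
\end{proposition}
\begin{proof}
Call the fields $v,w_2,\dots,w_m$, where $v$ has no zeros. By Lemma~\ref{lem:box}, after rescaling $v$ there is a chart $Q=(-20,20)\times\R^{k-1}$, with coordinates $(s,y)$, in which $v=e_1$, and such that every half-orbit of $v$ meets $\{0\}\times D$, where $D=(0,1)^{k-1}$. If $m=k$, we make the frame positively oriented by reflecting a coordinate of $y$ about $1/2$ if necessary. We identify $\R^{k-1}$ with the span of $e_2,\dots,e_k$.

Let $J_1=(-5,-4)$, $J_2=(-2,8)$, $J_3=(9,10)$, and $J_4=(11,12)$. We construct a function $b(s)\ge0$ supported in their union. Choose it first on $J_2$, with $b=1$ on $[-1,7]$, and put
\[
z=(2,\dots,2)-\Big(\int_{-2}^{11/2}b\,ds\Big)e_k\in\R^{k-1}.
\]
Since $k\ge3$, $z\ne0$. On the other intervals, require
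\[
\int_{J_1}b=\int_{J_4}b=|z|,\qquad\int_{J_3}b=\int_{J_2}b.
\]
The group $SO(k-1)$ is connected and transitive on unit vectors. Hence it contains a smooth curve $R(s)$, equal to the identity on $J_2$, such that $R(s)e_k$ equals $z/|z|$, $e_k$, $-e_k$, $-z/|z|$ on $J_1,\dots,J_4$, respectively. Let $\kappa(y)\ge0$ have compact support and equal $1$ at all points within distance $\int b$ of $[-1,7]^{k-1}$. Put $C=[-6,13]\times\operatorname{supp}\kappa$.

We may assume that, on $C$,
\begin{equation}\label{eq:model}
w_j=\begin{cases}R(s)e_j,&2\le j\le k-1,\\0,&k\le j\le m-1,\\R(s)e_k,&j=m.\end{cases}
\end{equation}
Indeed, both sides define maps from the contractible set $Q$ to the space of $(m-1)$-tuples that span $\R^k$ together with $e_1$. This space is connected for $m>k$, and for $m=k$ both maps land in its positively oriented component. The maps are therefore smoothly homotopic. Evaluating the homotopy at a compactly supported cutoff function equal to $1$ on $C$ gives the required fields.

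Now put $v_1=v$, put $v_j=w_j$ for inner $j$, and define
\[
v_m=v+(\delta+b(s)\kappa(y))\,w_m,
\]
where $b\kappa$ is extended by zero. For every $\delta>0$, the coefficient of $w_m$ is positive, so (H1) holds. On $\Omega$, the tuple is
\[
e_1,\ e_2,\dots,e_{k-1},\ 0,\dots,0,\ e_1+(1+\delta)e_k,
\]
so (H2) holds. A displacement $\Delta$ from $U^-$ to $U^+$ has $\Delta_1\in(4,6)$ and $\Delta_j\in(1,3)$ for $j\ge2$. It is realized by $t_m=\Delta_k/(1+\delta)$, $t_1=\Delta_1-t_m$, $t_j=\Delta_j$ for $2\le j\le k-1$, and time $1$ for the zero fields. This path is monotone in each coordinate, so it stays in $B$ and (H3) holds.

Condition (H4) for $v_1$ follows from the choice of $Q$. For $v_m$ it suffices, by stability, to check the case $\delta=0$ and then take $\delta>0$ small. When $\delta=0$, we have $v_m=v$ outside $C$, and in the slab $[-6,13]\times\R^{k-1}$ the flow is
\[
\dot s=1,\qquad\dot y=b(s)\kappa(y)R(s)e_k.
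\]
Crossing $J_1,\dots,J_4$ applies to $y$ the maps $A,E,E^{-1},A^{-1}$, in this order, where $A$ and $E$ are flow maps of $\kappa z/|z|$ and $\kappa e_k$. Thus orbits of $v_m$ and $v$ that enter the slab together also leave it together. Every backward half-orbit of $v_m$ therefore contains a full crossing whose entrance coordinate $y$ lies in $D$. At $s=11/2$, this crossing is at $y+(2,\dots,2)$, and hence in $U^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
It remains to attain the lower bound. Case~3 follows from Propositions~\ref{prop:slow} and~\ref{prop:grad}. For $k\ge3$, cases~1 and~2 follow from Propositions~\ref{prop:slow} and~\ref{prop:shear}, with Lemma~\ref{lem:nonor} supplying the fields in case~2.

The circle, the torus, and the Klein bottle remain. Coordinate fields serve for the first two. Write the Klein bottle as the quotient of $\R^2$ by $(x,y)\mapsto(x+\pi,-y)$ and $(x,y)\mapsto(x,y+2\pi)$, and take
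\[
f_1=\partial_x,\quad f_2=\cos^3\!x\,\partial_y,\quad f_3=\partial_x+\sin x\,\partial_y.
\]
If $\cos x\ne0$ on the inner arc, then $c_2,c_3$ are independent. If $\cos x=0$, the inner flow has identity differential, so $c_1=\partial_x$ and $c_3=\partial_x\pm\partial_y$. Thus all paths are regular. Every half-orbit of $f_1$ or $f_3$ meets the circle $x=0$, which is a single orbit of $f_2$, so any two points are joined with times in $(0,2\pi]$. These three tuples are lock-free on $\R$, and rescaling and stability follow as in Proposition~\ref{prop:slow}.
\end{proof}

\subsection{Lemmas on vector fields}\label{ssec:lemmas}

\begin{lemma}\label{lem:time}
Let $f=\rho v$ with $\rho\ge0$, and consider the arc of $f$ from $x$ with time $t$. If $\rho(x)>0$, then $\rho>0$ along it, it is the arc of $v$ with time $\tau=\int_0^t\rho(e^{sf}x)\,ds$, and the two arcs define the same operation \eqref{eq:step}. If $\rho(x)=0$, the arc is constant and its operation \eqref{eq:step} is the identity.
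\end{lemma}
\begin{proof}
Uniqueness of solutions gives $e^{tf}x=e^{\tau(t,x)v}x$, and shows that an arc containing a zero of $\rho$ is constant. Differentiating in $x$ shows that $(e^{tf})_*$ and $(e^{\tau v})_*$ agree modulo $\R v(e^{tf}x)$. This proves the first assertion. At a zero of $\rho\ge0$ we also have $d\rho=0$, so $f$ and its derivative vanish there. This proves the second.
\end{proof}

The next lemma is elementary. Its first step is the standard choice of disjoint local sections, as in \cite{Wil}; single sectioning discs in dimension three appear in \cite{Ish}.

\begin{lemma}\label{lem:box}
Let $k\ge3$ and let $v$ have no zeros. After $v$ is multiplied by a positive constant, there is a chart $(-20,20)\times\R^{k-1}$ in which $v=e_1$, and such that every half-orbit meets $\{0\}\times(0,1)^{k-1}$.
\end{lemma}
\begin{proof}
By a disc we mean a closed embedded $(k-1)$-disc transverse to $v$. We first find finitely many disjoint discs whose interiors meet all orbits. Cover $M$ by finitely many flow boxes, each with a compact cross-section $S$ lying in a slightly larger one, and treat them in turn. The segment of the box through $p\in S$ meets the previously chosen discs finitely often. So $p$ has a disc neighborhood $D_p$ in the larger cross-section such that $e^{sv}D_p$ stays in the box and misses those discs for an open interval of values of $s$. Cover $S$ by the interiors of finitely many $D_p$, and add their translates to the collection, using distinct values of $s$.

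Next we join the discs. Their union does not disconnect $M$. Connect the boundaries of two of them by a curve that starts and ends along slight extensions of these two discs, transversally to their boundaries, and otherwise misses all discs. Tangency to $v$ has codimension $k-1\ge2$, so after a perturbation the curve is embedded and nowhere tangent to $v$.

Along the curve, choose a covector field that equals $1$ on $v$, annihilates the velocity, and annihilates the extended discs near the ends. These conditions are convex, so such a field exists. A thin band along the curve, tangent there to the kernel of this field, is transverse to $v$. Attaching it and rounding corners replaces the two discs by their boundary connected sum, which is a disc. By induction, we obtain one disc whose interior meets all orbits.

Identify that interior with $\R^{k-1}$. The open sets $\{e^{sv}y:|s|<n,\ y\in(-n,n)^{k-1}\}$ increase with $n$ and cover $M$, so one of them equals $M$. For this $n$, every half-orbit meets $(-n,n)^{k-1}$, which an affine change of $y$ turns into $(0,1)^{k-1}$. Since the disc is compact and transverse to $v$, the map $(s,y)\mapsto e^{sv}y$ is an embedding for $|s|<\eta$, with some $\eta>0$. Multiply $v$ by $\eta/20$.
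\end{proof}

\begin{lemma}\label{lem:nonor}
If $M$ is nonorientable, $\chi(M)=0$, and $\imm(M)=k+1$, then $TM$ is spanned by $k+1$ vector fields, one of which has no zeros.
\end{lemma}
\begin{proof}
The normal line bundle $\Lambda$ of an immersion in $\R^{k+1}$ is nontrivial. Its inclusion in $M\times\R^{k+1}$ is given by sections $\nu_1,\dots,\nu_{k+1}$ of $\Lambda^*$ with no common zero. After any homotopy through such tuples, the cokernel is still isomorphic to $TM$, and the standard basis projects to spanning fields $v_1,\dots,v_{k+1}$. The zero set of $v_1$ is
\[
Z=\{\nu_2=\dots=\nu_{k+1}=0\},
\]
and $v_2,\dots,v_{k+1}$ span wherever $\nu_1\ne0$. By a perturbation, we may assume that $Z$ is finite.

Take a closed ball and a nonvanishing section $\sigma$ of $\Lambda^*$ over it. Move the points $z\in Z$ into its interior one at a time, by isotopies that fix the other points. Since $\Lambda^*$ is nontrivial and $k\ge2$, each route can be chosen so that continuing $\nu_1(z)$ along it gives a positive multiple of $\sigma$. Pulling back by the isotopy, we obtain a closed ball $P$ with $Z$ in its interior, and a nonvanishing section $\nu_1'$ over $P$ that is a positive multiple of $\nu_1$ at each point of $Z$. Extend $\nu_1'$ to $M$.

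The linear homotopy from $\nu_1$ to $\nu_1'$ creates no common zero. For the resulting fields, $v_1$ vanishes only in the interior of $P$, and $v_2,\dots,v_{k+1}$ span on $P$. By the Poincar\'e--Hopf theorem, the degree of $v_1$ on $\partial P$ is $\chi(M)=0$. We can therefore change $v_1$ inside $P$ so that it has no zeros.
\end{proof}

\section{Proof of Theorem~\ref{thm:unbounded}}\label{sec:unbounded}

To keep an orbit short for all time, we make its field vanish on closely spaced walls. A path that lands on a wall then loses a column. We nest the walls so that a path can land on at most one, and let each later inner flow take over the direction of its predecessor.

\begin{proposition}\label{prop:walls}
If an $m$-tuple $\vv$ satisfies (H1)--(H5), then some $m$-tuple is lock-free on $\R$.
\end{proposition}
\begin{proof}
Fix $\delta>0$ so small that (H4) holds with $v_m+\psi v_{m-1}$ in place of $v_m$ for every function $\psi$ with $|\psi|\le\delta$. Put $w_\pm=v_m\pm\delta v_{m-1}$. Let $O_\pm$ be the set of points $x$ satisfying at least one of the following:
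\begin{itemize}
\item $x\notin B$, and $v_1,\dots,v_{m-2},w_\pm$ span $T_xM$;
\item $x\in\Omega$, and $W+\R w_\pm(x)=T_xM$.
\end{itemize}
These sets are open. They cover $M$ by (H1), (H2), and (H5), because $w_+,w_-$ have the same span as $v_{m-1},v_m$. Choose compact sets $M_\pm\subset O_\pm$ whose interiors cover $M$. We construct a tuple $\vf^n$ for each $n$ and show that it is lock-free for large $n$. Lengths and curvatures are measured in $\R^d$.

\textit{Step 1: The walls.} For inner $j$, let $K_j=\{|v_j|\ge1/n\}$. A \textit{test arc} is an arc of some inner $v_j$ that has duration $1/n$ and lies in $K_j$. Test arcs form a compact family of curves with nonzero velocity. Choose $r>0$ so small that every test arc has diameter greater than $2r$ and curvature less than $1/r$, and that every subset of $M$ of diameter at most $2r$ lies in $M_+$ or $M_-$.

Cover $M$ by finitely many open balls of radius $r$, and let $\Gamma$ be the intersection of $M$ with the union of their boundary spheres. Each component of $M\setminus\Gamma$ lies in one ball, and so contains no test arc. A curve on a sphere of radius $r$ has curvature at least $1/r$, so by Baire's theorem no test arc lies in $\Gamma$. By compactness, $\Gamma$ has an open neighborhood $N$ that contains no test arc.

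Choose $u:M\to[0,m]$ equal to $m$ on $\Gamma\cup B$ and to $0$ outside $N\cup B_n$. The compact set $L=\{u\le m-1\}$ misses $\Gamma\cup B$. Give each component of $M\setminus\Gamma$ a sign $\pm$ such that it lies in $M_\pm$. Multiplying $\pm\delta$ by a cutoff, we obtain a smooth function $\psi$ with $|\psi|\le\delta$ that vanishes near $\Gamma\cup B$ and has the following property: at each $x\in L$, for one choice of sign,
\begin{equation}\label{eq:sign}
\psi(x)=\pm\delta\quad\text{and}\quad x\in M_\pm.
\end{equation}

\textit{Step 2: The fields.} Let $\phi:\R\to[0,\infty)$ be positive exactly on $(0,\infty)$. Put $\hat v_1=0$ and $\hat v_j=\phi(|v_j|^2-n^{-2})v_j$ for inner $j$. Define $\vf^n$ by
\begin{align*}
f_1&=v_1,\\
f_j&=\phi(u-j)\hat v_j+\phi(j-u)\hat v_{j-1},\quad2\le j\le m-1,\\
f_m&=v_m+\psi v_{m-1}.
\end{align*}
For large $n$, each $f_j$ is a positive multiple of $v_j$ on $B$. Hence (H3) and the choice of $\delta$ give condition (a) on $\R$.

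\textit{Step 3: The paths.} Consider any path of $\vf^n$. An inner field $f_j$ vanishes, together with its derivative, on $\{u=j\}$. So the $j$th arc lies in one of $\{u>j\}$, $\{u=j\}$, $\{u<j\}$. If it lies in the second or third set, the next inner arc lies in $\{u<j+1\}$. There are therefore two possibilities:
\begin{itemize}
\item[(i)] For every inner $j$, the $j$th arc lies in $\{u>j\}$. The inner arcs follow $\hat v_2,\dots,\hat v_{m-1}$. Put $p=m-1$.
\item[(ii)] There is a first inner index $a$ for which this fails. The earlier inner arcs follow $\hat v_2,\dots,\hat v_{a-1}$, and the later ones follow $\hat v_a,\dots,\hat v_{m-2}$. Arc $a$ either follows $\hat v_{a-1}$ or is constant and acts as the identity in \eqref{eq:step}. Moreover, $x_{m-1}\in L$. Put $p=m-2$.
\end{itemize}
Apply Lemma~\ref{lem:time}, and in case (ii) merge consecutive arcs along $\hat v_{a-1}$. We obtain a $\vv$-path with the same $x_1$ and $x_{m-1}$ and with inner times $\tau_j$, where $\tau_{m-1}=0$ in case (ii). Its columns $c_1,\dots,c_p$ lie in the span of the columns of the original path, with one kind of exception: an inner $c_j$ may be missing if $\hat v_j$ vanishes at the start of its arc. In that event $\tau_j=0$ and $|v_j|\le1/n$ at that point.

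We next bound the $\tau_j$. Each nonconstant inner arc of the original path is an arc of some $v_i$ in $K_i$, and we measure its duration accordingly. If the $j$th arc lies in $\{u<j\}$, it misses $\Gamma$, so its duration is less than $1/n$. If it lies in $\{u>j\}\subset N\cup B_n$, every subarc of duration $1/n$ meets $B_n$.

Each inner arc of the $\vv$-path comes from at most one arc of each kind. Consequently, either $|\tau_j|<2/n$, or the arc lies in $K_j$ and within distance $C_0/n$ of $B$, where $C_0$ depends only on $\vv$. In the second event, for large $n$ the arc lies in $\Omega$, where $v_j$ is a nonzero constant. The $\tau_j$ are thus bounded uniformly over all paths and all large $n$, and every limit of such $\vv$-paths as $n\to\infty$ is anchored.

\textit{Step 4: Regularity.} Suppose that $\vf^n$ has a singular path for infinitely many $n$. We may take $t_1=t_m=0$. Let $\lambda_n$ be a unit covector at $x_{m-1}$ that annihilates its columns. Pass to a subsequence along which $p$ is fixed and the associated $\vv$-paths, the $\lambda_n$, and the values $\psi(x_{m-1})$ converge. The missing columns tend to zero. We obtain an anchored path and a unit covector $\lambda$ at $x=x_{m-1}$ such that
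\begin{gather*}
\lambda(c_1)=\dots=\lambda(c_p)=0,\\
\lambda\big(v_m(x)+\psi_\infty v_{m-1}(x)\big)=0.
\end{gather*}

In case (i), $\lambda$ annihilates $c_{m-1}=v_{m-1}(x)$, and hence also $c_m$. This contradicts Lemma~\ref{lem:anchor}.

In case (ii), \eqref{eq:sign} gives a sign for which $\lambda(w_\pm(x))=0$ and $x\in M_\pm\subset O_\pm$. If $x\notin B$, all inner times vanish. Then $\lambda$ annihilates $v_1(x),\dots,v_{m-2}(x)$, and hence also $W$ when $x\in\Omega$. If $x\in B$, all inner arcs lie in $B$, and $\lambda$ annihilates $W$ as in Lemma~\ref{lem:anchor}. Either way, the definition of $O_\pm$ forces $\lambda=0$, a contradiction. So (b) holds on $\R$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
The lower bound was proved in Section~\ref{ssec:lower}, and the circle, the torus, and the Klein bottle have already been treated. For every other $M$, we have constructed a tuple with a hub and $m=m_*(M)$. The $(m+1)$-tuple
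\[
(v_1,\dots,v_{m-1},0,v_m)
\]
also has a hub. It satisfies (H5), because deleting $v_m$ lowers the dimensions of the spans in (H1) and (H2) by at most one. Proposition~\ref{prop:walls} gives $m_\R(M)\le m+1$.

Either of the inequalities $2m>3k$ and $m>\imm(M)$ places $M$ in case~3 of Theorem~\ref{thm:bounded}. Proposition~\ref{prop:grad} then provides (H1)--(H5) with $m$ fields, and Proposition~\ref{prop:walls} gives $m_\R(M)\le m$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have shown that the architecture of \cite{HR} can describe any closed connected manifold globally and without singularities, from all base points at once, and we have computed the smallest depth at which it does so on a bounded cube of times. Gimbal lock on $SO(3)$ is unavoidable for rotations about fixed axes, but it disappears once the axes and speeds may depend on the state.

For unrestricted times, a gap of one flow remains in the cases not covered by the equality in Theorem~\ref{thm:unbounded} or by the explicit examples. In particular, we do not know whether $m_\R(SO(3))$ is three or four. The simplest way to obtain (b) for all times with three fields is to take a frame in which $f_1,f_2$ are tangent to a foliation. On $SO(3)$ this rules out (a). Indeed, Novikov's theorem \cite{Nov} gives a compact leaf, which separates. One side contains an entire orbit of $f_3$, and that orbit cannot be reached from a base point on the other side. This suggests that the general question is tied to the existence of taut foliations.

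Our proofs give no useful bounds on the Lipschitz constants of the fields or on the smallest singular value of the decoder. Bounding these in terms of the volume and reach of $M$ would allow the present results to be combined with the excess risk estimates of \cite{HR}.

\end{document}
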